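# What a Controller Must See to Make Actions More Timely Than Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much a controller must know about its queue for the Age of Actuation (AoA) to fall below the Age of Information (AoI). We consider a lossless discrete-time FCFS queue with Bernoulli arrivals of rate $\lambda$, and controllers that have neither a clock nor a memory. Under random permissions, the probability of a queue state is known to depend only on the queue length $l$ and the head-of-line age $h$. We show that neither quantity helps on its own: every stable controller that sees only $h$, or only $l$, produces exactly Bernoulli actuations. Together they do help. Every deterministic monotone threshold rule in $(h,l)$ with a finite deadline, other than a pure delay, makes the average AoA strictly smaller than the average AoI. The underlying convex-order inequality holds for all stationary ergodic time-reversible arrivals, and can fail without reversibility. The gain is limited: for $\lambda\le1/2$, every stable controller that sees only $(h,l)$ misses the smallest possible average AoA by a constant factor. In contrast, for every $\lambda$, thresholds on the sum of the stored ages, or of any fixed positive power of them, come arbitrarily close to that minimum.

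## I. Introduction

When information is sent in order to trigger actions, timeliness can be measured at more than one point. The *Age of Information* (AoI) is the age of the freshest received packet. The *Age of Actuation* (AoA) is the time since the last action [1]. The *Age of Actuated Information* (AoAI) is the age of the freshest packet that has been acted upon [2].

Nikkhah, Ephremides, and Pappas [2] analyzed these metrics for a first-come first-served (FCFS) queue whose controller permits an actuation with a fixed probability in each slot. Two of their findings motivate this work. First, when the queue is stable, the average AoA equals the average AoI, whatever the permission probability. Second, the stationary probability of a queue state, which lists the ages of all stored packets, depends only on the age $h$ of the oldest packet and the number $l$ of packets.

Their controller does not look at the queue. It is natural to let it look, and $h$ and $l$ are the obvious quantities to show it. Can it then make the AoA smaller than the AoI? Is one of the two quantities enough? Since the pair determines the probability of a state, is it as useful for control as the whole state? We answer these questions for controllers that act on the present contents of the queue alone.

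### A. Related Work

Burke's theorem states that the output of a stationary M/M/1 queue is Poisson [3]. Its discrete-time version [4] accounts for the equality of the averages in [2]. The extension to service rates that depend on the queue length is classical [5], [6], and we include it for comparison. Queues whose service depends on the waiting time, or on the age of the first customer in line, are studied in [7], [8], with a focus on waiting times. To our knowledge, the corresponding output theorem has not been stated. We prove it by the quasi-reversibility method of [5].

State-dependent control of the AoA is studied in [9]. There, a transmitter observes the AoA itself and a battery level, and a threshold policy is optimal. That system stores no data, so its AoA is never below its AoI. Our controllers store data but do not observe the AoA.

It is well known that even spacing minimizes age at a given rate [10], and that leaky buckets reduce burstiness [11]. Both rely on a clock, which our controllers lack. Our smoothing inequality starts from the observation of Crandall and Tartar [12] that order-preserving maps that conserve an integral are $L^1$ contractions. The required conservation fails in our setting, and we replace it by a time-reversal argument. Finally, our trade-off between AoA and AoAI is analogous to the power–delay trade-offs of [13], [14], including the logarithmic law for piecewise linear costs in [14].

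### B. Contributions

Unless stated otherwise, arrivals are Bernoulli with rate $\lambda$. Our results are as follows.

- We prove a Burke theorem and a product form for every stable controller that sees only $h$.
- We show that threshold controllers in $(h,l)$ reduce the variability of every stationary ergodic time-reversible arrival process. For Bernoulli arrivals, we bound the AoA tail from both sides and obtain the limiting average AoA of linear thresholds in closed form.
- We prove that, for $\lambda\le1/2$, no stable $(h,l)$-controller approaches the minimum average AoA, even if it is randomized or non-monotone.
- We show that power sums of the ages do approach the minimum. When $1/\lambda$ is not an integer and the exponent is at least one, they do so with an AoAI of optimal order among all causal FCFS controllers.

## II. System Model

Time is slotted. A packet arrives in slot $n$ if $\Lambda(n)=1$. Unless stated otherwise, the $\Lambda(n)$ are independent Bernoulli variables with mean $\lambda\in(0,1)$. We write $\bar\lambda=1-\lambda$ and $m=\lfloor1/\lambda\rfloor$. A packet that arrives in slot $a$ has age $n-a+1$ in slot $n$. The queue has infinite capacity and no packet is dropped.

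The *queue state* is the set of ages of the stored packets. Its largest element is $h$ and its size is $l$, with $h=l=0$ for the empty queue.

In each slot, the arrival, if any, joins the queue first. If the queue is not empty, the controller then gives permission with a probability $p$ that depends only on the queue state, using a fresh independent coin. Upon permission, the oldest packet is actuated and removed, and $\alpha(n)=1$. Otherwise $\alpha(n)=0$. We denote by $Q(n)$ the queue length at the end of slot $n$.

The end-of-slot state is a countable Markov chain. A controller is *stable* if this chain has a positive recurrent class. All results refer to the steady state on any such class, in which the actuation rate is $\lambda$.

### A. The Controllers

An *$(h,l)$-controller* has $p=p(h,l)$. The FCFS model of [2] is the case $p\equiv\lambda_2$, with $\lambda=\lambda_1$.

A *threshold controller* is specified by finite integers $\tau_1\ge\tau_2\ge\dots\ge0$, and permits if and only if $h>\tau_l$. These are the deterministic $(h,l)$-controllers that are nondecreasing in both variables and never hold a packet forever. A threshold controller is a *pure delay* if every packet waits exactly $\tau_1$ slots.

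A *power-sum controller* with exponent $\beta\in(0,\infty)$ and real level $R\ge1$ permits if and only if
$$\sum_{\text{stored packets}}(\text{age})^\beta\ \ge\ R^{\beta+1}.$$

For the last two classes, the queue is bounded, and the steady state is that of a queue that was empty in the remote past. We use the same convention for non-Bernoulli arrivals.

### B. The Metrics

As in [2], the AoI $I(n)$ is reset to $1$ by an arrival, and the AoA $A(n)$ is reset to $1$ by an actuation. Otherwise, each increases by one. The AoAI $AI(n)$ is the age of the most recently actuated packet. The averages are $\bar I$, $\bar A$, and $\overline{AI}$. For Bernoulli arrivals, $\Pr(I>t)=\bar\lambda^t$ and $\bar I=1/\lambda$.

Let $T$ have the long-run distribution of the gap between consecutive actuations. Then $\Pr(A=t)=\lambda\Pr(T\ge t)$, so $\bar A=\frac\lambda2\mathbb E[T(T+1)]$. Since $\mathbb ET=1/\lambda$, this is equivalent to
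$$\bar A=A_{\min}+\frac\lambda2\,\mathbb E\,\psi(T),\qquad \psi(t)=(t-m)(t-m-1),\tag{1}$$
where
$$A_{\min}=(m+1)\Big(1-\frac{\lambda m}{2}\Big)=\sum_{t\ge0}(1-\lambda t)^+ .\tag{2}$$
The function $\psi$ is nonnegative on the integers and vanishes at $m$ and $m+1$. Hence $A_{\min}$ is the smallest average AoA of any actuation process of rate $\lambda$. As $\lambda\to0$, $A_{\min}/\bar I\to1/2$.

We also denote by $g_1<g_2<\cdots$ the ages, in slot $0$, of all packets that have arrived so far. With $g_0=0$, the differences $g_i-g_{i-1}$ are independent geometric variables on $\{1,2,\dots\}$ with mean $1/\lambda$.

## III. Analytical Results

This section presents the results in increasing order of what the controller sees.

### A. Controllers That See $h$ or $l$

**Theorem 1.**

(i) If a stable controller has $p=p(h)$ or $p=p(l)$, then the $\alpha(n)$ are independent Bernoulli variables with mean $\lambda$. In particular, $A$ and $I$ have the same distribution.

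(ii) Let $p=p(h)$ and $G(h)=\prod_{i=1}^h(1-p(i))$. The controller is stable if and only if $\Gamma_0^{-1}:=1+\lambda\sum_{h\ge1}\bar\lambda^{-h}G(h)$ is finite. In that case, each end-of-slot state with parameters $(h,l)$ has probability
$$\Gamma(h,l)=\Gamma_0\,(\lambda/\bar\lambda)^l\,G(h).\tag{3}$$

*Proof.* See Appendix A.

**Remark 1.** For $p\equiv\lambda_2>\lambda$, (3) reduces the nested sums of [2, Theorem 3] to the single term $\big(1-\frac{\lambda\bar\lambda_2}{\bar\lambda\lambda_2}\big)(\lambda/\bar\lambda)^l\,\bar\lambda_2^{\,h}$.

### B. Threshold Controllers

Once $h$ and $l$ are combined, Burke's identity becomes an inequality, which holds well beyond Bernoulli arrivals. A stationary process is *time-reversible* if $(\Lambda(-n))_n$ has the same law as $(\Lambda(n))_n$. Examples include all stationary renewal processes and all arrivals modulated by a reversible Markov chain.

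**Theorem 2.** Let $\Lambda$ be a stationary, ergodic, time-reversible $\{0,1\}$-valued process of positive rate. For every threshold controller, every $t\ge1$, and every convex function $\varphi$,
$$\mathbb E\,\varphi\Big(\sum_{n=1}^t\alpha(n)\Big)\le\mathbb E\,\varphi\Big(\sum_{n=1}^t\Lambda(n)\Big).$$
In particular, $\Pr(A>t)\le\Pr(I>t)$ for all $t$.

*Proof.* See Appendix B.

**Theorem 3.** Let the arrivals be Bernoulli.

(i) Every threshold controller satisfies
$$\bar\lambda^{2t}\le\Pr(A>t)\le\bar\lambda^t,\qquad t=0,1,2,\dots\tag{4}$$
Moreover, $\bar A<\bar I$ unless the controller is a pure delay.

(ii) Fix an integer $c\ge1$, and permit if and only if $h+cl>L$. As the integer $L$ tends to infinity, $\bar A$ converges to
$$\bar A_c=\frac1{1+c\lambda}\left[c+1+\frac1{1-\bar\lambda^2}\left(\bar\lambda^{c+2}+\frac{\bar\lambda}{1+\bar\lambda-\bar\lambda^{c+1}}\right)\right].\tag{5}$$

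*Proof.* See Appendix C.

**Remark 2.** By (4), the AoA lies stochastically between the AoI and the minimum of two independent copies of the AoI. The factor $2$ in the exponent cannot be lowered. Indeed, by (10), the limiting tail in (ii) decays like $(\bar\lambda^2+\lambda\bar\lambda^{c+1})^t$, and $c$ is arbitrary.

**Remark 3.** If $\lambda\to0$ and $c\lambda\to1$, then
$$\frac{\bar A_c}{\bar I}\to\frac12+\frac1{4e}+\frac1{4(2-e^{-1})}\approx0.745.$$
On the other hand, (4) and the union bound $\Pr(A\le t)\le\lambda t$ show that every threshold controller has
$$\bar A\ge\sum_{t\ge0}\max\{1-\lambda t,\ \bar\lambda^{2t}\}>A_{\min}.\tag{6}$$
As $\lambda\to0$, the ratio of this sum to $\bar I$ tends to $\int_0^\infty\max\{1-x,e^{-2x}\}\,dx\approx0.581$.

### C. Arbitrary Controllers That See $h$ and $l$

A non-monotone controller has more freedom. It could try to use $h$ modulo some period as a clock, or to encode its past actions in the queue length. The next theorem shows that no such scheme reaches $A_{\min}$ when $\lambda\le1/2$.

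**Theorem 4.** There is an absolute constant $\kappa>0$ such that, for every $\lambda\le1/2$, every stable $(h,l)$-controller satisfies
$$\bar A\ge A_{\min}+\kappa/\lambda\ge(1+\kappa)A_{\min}.$$

*Proof.* See Appendix D.

The constant given by the proof is very small, and we have not tried to optimize it.

### D. Power-Sum Controllers

**Theorem 5.** Fix $\lambda\in(0,1)$ and $\beta\in(0,\infty)$, and let $\gamma=\min\{\beta,1\}$.

(i) The power-sum controller has $\overline{AI}\le(2R+1)/\lambda$, and $\liminf_{R\to\infty}\bar A=A_{\min}$.

(ii) If $1/\lambda$ is not an integer, then $\bar A-A_{\min}\le Ce^{-R^\gamma/C}$ for a constant $C=C(\lambda,\beta)$.

(iii) Every causal lossless FCFS controller in a stationary regime, even one with a clock and unlimited memory, satisfies
$$\bar A-A_{\min}\ge\frac m{32}\,\bar\lambda^{\,4m(2\overline{AI}+1)}.$$

*Proof.* See Appendix E.

**Corollary 1.** If $1/\lambda$ is not an integer, the smallest average AoAI with which a causal lossless FCFS controller achieves $\bar A\le A_{\min}+\delta$ is $\Theta(\log(1/\delta))$ as $\delta\to0$. Power-sum controllers with any fixed $\beta\ge1$ attain this order.

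**Remark 4.** The power sum tends to $l$ as $\beta\to0$, and its $\beta$-th root tends to $h$ as $\beta\to\infty$. Thus the two ends of this family of statistics give no improvement over the AoI, while every exponent in between allows the largest possible improvement to be approached.

Table I collects the results.

**Table I.** Average AoA of stable controllers under Bernoulli arrivals.

| Controller | Average AoA |
|---|---|
| Sees only $h$, or only $l$ | $\bar A=\bar I$ |
| Threshold in $(h,l)$, not a pure delay | $A_{\min}<\bar A<\bar I$ |
| Any rule in $(h,l)$, with $\lambda\le1/2$ | $\bar A\ge(1+\kappa)A_{\min}$ |
| Power sum, $0<\beta<\infty$ | $\inf_R\bar A=A_{\min}$ |

## IV. The Relations Between the AoI, AoA, and AoAI

### A. Bernoulli Arrivals

Under every stable controller, each packet resets the AoI once and the AoA once. By Theorems 3 and 5, this fact alone does not make the two averages equal. Their equality in [2] is a consequence of the Burke property.

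Lowering the AoA costs AoAI. Under FCFS, $AI(0)=g_{Q(0)+1}$. For a threshold controller, $Q(0)+1$ is the first $l$ with $g_l>\tau_l$ (Appendix B). For a power-sum controller, it is the first $l$ with $g_1^\beta+\dots+g_l^\beta\ge R^{\beta+1}$ (Appendix E). Both are bounded stopping times for the sequence $(g_l)$, so Wald's identity gives
$$\overline{AI}=(1+\mathbb EQ)\,\bar I.\tag{7}$$
For threshold controllers other than pure delays, the relation $\bar I=\bar A\le\overline{AI}$ of [2] therefore becomes $\bar A<\bar I<\overline{AI}$.

### B. Arrivals That Are Not Reversible

Reversibility cannot be dropped from Theorem 2. Let the interarrival times repeat the pattern $1,1,1,4,3,3,3$ with a uniformly random phase, and permit if and only if $h>7$ or $l>3$. Packets that arrive in slots $0,1,2,3,7,10,13$ are actuated in slots $3,7,9,10,14,17,18$, and this repeats every $16$ slots. The actuation gaps are $4,2,1,4,3,1,1$. Hence $\bar A=2>31/16=\bar I$.

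## V. Numerical Results

Table II evaluates (2), (5), and (6). In each row, the linear threshold closes between 43% and 51% of the distance from $\bar I$ to $A_{\min}$. The listed slopes have $c\approx1/\lambda$, so $h$ and $cl$ are of the same typical size.

**Table II.** Average AoA for several arrival rates.

| $\lambda$ | $\bar I$ | $c$ | $\bar A_c$ | Bound (6) | $A_{\min}$ |
|---|---|---|---|---|---|
| 0.5 | 2 | 2 | 1.784 | 1.583 | 1.5 |
| 0.4 | 2.5 | 2 | 2.155 | 1.873 | 1.8 |
| 0.2 | 5 | 5 | 4.014 | 3.298 | 3 |
| 0.1 | 10 | 10 | 7.736 | 6.190 | 5.5 |

The gain has a simple interpretation. *A threshold on $h$ replays the arrivals of the past, and a threshold on $l$ copies the arrivals of the present. Each reproduces every long silence of the source. A threshold on $h+cl$ stays idle for long only when the past and the present stream are quiet at the same time.*

## VI. Conclusions

We studied which features of the queue state allow a controller without a clock or memory to lower the AoA. Under Bernoulli arrivals, the head-of-line age and the queue length give nothing separately. Combined in a threshold rule, they give a strict but limited gain. Power sums of the ages approach the minimum.

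Three questions remain open. We have not determined the best threshold controller, whose ratio $\bar A/\bar I$ lies asymptotically between $0.58$ and $0.75$ as $\lambda\to0$. For $\lambda>1/2$, we have ruled out approaching $A_{\min}$ with threshold controllers, but not with arbitrary $(h,l)$-controllers. Finally, we do not know whether Theorem 2 extends to randomized monotone controllers.

## Appendix A: Proof of Theorem 1

### A. The Case $p=p(h)$

Put $r=\lambda/\bar\lambda$, and assume first that $G(h)\to0$. Give each end-of-slot state the weight $r^lG(h)$, and run the chain for one slot.

Consider a nonempty state at decision time, with head age $i$ and length $k$. Let $b=1$ if it contains a packet of age $1$, and $b=0$ otherwise. Its unique predecessor has parameters $(i-1,k-b)$, and the transition has probability $\bar\lambda r^b$. Its weight at decision time is therefore $\bar\lambda r^kG(i-1)$.

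Now fix an end-of-slot state with parameters $(h,l)$. It is reached without an actuation with weight
$$\bar\lambda r^lG(h-1)(1-p(h))=\bar\lambda\cdot r^lG(h).$$
The right-hand side is also correct for the empty state. The state is reached with an actuation when the decision-time state contains one further packet, of some age $i>h$. The total weight of these transitions is
$$\sum_{i>h}\bar\lambda r^{l+1}G(i-1)p(i)=\lambda r^l\sum_{i>h}\big(G(i-1)-G(i)\big)=\lambda\cdot r^lG(h).$$
Adding the two expressions shows that the weights are invariant.

There are $\binom{h-1}{l-1}$ nonempty states with parameters $(h,l)$, so the total weight is $\Gamma_0^{-1}$. If this is finite, then $G(h)\to0$, and (3) is a stationary distribution.

Conversely, take a positive recurrent class. From any of its nonempty states, the head packet is almost surely actuated, in a slot determined by the coins alone. With positive probability, nothing arrives in the meantime. Repeating this step shows that the class contains the empty state. A packet that arrives to the empty queue is then almost surely actuated, so $G(h)\to0$.

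Every state of positive weight can be reached from the empty state, and so lies in the class. An invariant measure on a recurrent class is unique up to a factor. Hence the total weight is finite and (3) holds, which proves (ii).

The two displayed expressions also show that $\alpha(n)$ is Bernoulli with mean $\lambda$ and independent of the state at the end of slot $n$. Later actuations are functions of that state and of later arrivals and coins. Hence $\alpha(n)$ is independent of $(\alpha(n+1),\alpha(n+2),\dots)$ for every $n$, which proves (i) in this case.

### B. The Case $p=p(l)$

Here $Q(n)$ is a birth–death chain. Its stationary law satisfies $\pi_i\lambda(1-p(i+1))=\pi_{i+1}\bar\lambda p(i+1)$. Thus
$$\Pr(Q(n)=i,\ \alpha(n)=1)=\pi_i\lambda p(i+1)+\pi_{i+1}\bar\lambda p(i+1)=\lambda\pi_i.$$
So $\alpha(n)$ is independent of $Q(n)$, and we conclude as before. ∎

## Appendix B: Proof of Theorem 2

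### A. The Controller as a Monotone Map

Call $N:\mathbb Z\to\mathbb Z$ a *counting function* if its increments lie in $\{0,1\}$ and it is unbounded in both directions. Packet $j$ arrives in slot $a_j=\min\{n:N(n)\ge j\}$. Let $d_j$ be the first $n$ such that
$$n\ge a_j\quad\text{and}\quad n-a_j+1>\tau_{N(n)-j+1}.\tag{8}$$
Once (8) holds, it holds for all later $n$.

If (8) holds for $(j+1,n+1)$, then it holds for $(j,n)$, because $a_j\le a_{j+1}-1$ and $N(n)\ge N(n+1)-1$. Hence $d_{j+1}>d_j$. By induction from an empty queue, packet $j$ is actuated in slot $d_j$. The counting function of the actuations is thus $\Psi N(n)=\max\{j:d_j\le n\}$.

The map $\Psi$ commutes with time shifts and with the addition of integer constants. It also preserves order. Indeed, if $N\le N'$, then $a'_j\le a_j$, so (8) for $N$ implies (8) for $N'$.

Applying (8) to $j=N(n)-l+1$ shows that $Q=N-\Psi N$ satisfies, for $l\ge1$,
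$$Q(n)\ge l\iff N(n)-N(n-\tau_l)\ge l.\tag{9}$$
At $n=0$, the right-hand side says that $g_l\le\tau_l$. In particular, $Q\le\tau_1$.

### B. The Two Envelopes

Let $N$ have increments $N(n)-N(n-1)=\Lambda(n)$, and put $D=\Psi N$. Fix $t\ge1$ and an integer $k$. Define the counting functions
$$N^+(n)=\max\{N(n+t),\,N(n)+k\},\qquad N^-(n)=\min\{N(n+t),\,N(n)+k\},$$
and let $Q^\pm=N^\pm(0)-\Psi N^\pm(0)$. By the properties of $\Psi$, both $D(t)$ and $D(0)+k$ lie between $\Psi N^-(0)$ and $\Psi N^+(0)$. Therefore
$$|D(t)-D(0)-k|\le|N(t)-N(0)-k|+Q^--Q^+ .$$

We claim that $\mathbb EQ^+=\mathbb EQ^-$. By (9),
$$\mathbb EQ^\pm=\sum_{l=1}^{\tau_1}\Pr\big(N^\pm(0)-N^\pm(-\tau_l)\ge l\big).$$
So it suffices to show that $N^+(0)-N^+(-u)$ and $N^-(0)-N^-(-u)$ have the same law for each $u\ge0$.

Put $\tilde N(n)=-N(t-u-n)$. By stationarity and reversibility, the increments of $\tilde N$ have the same joint law as those of $N$. Its upper envelope is
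$$\tilde N^+(n)=\max\{-N(-u-n),\ k-N(t-u-n)\}=k-N^-(-u-n).$$
Hence $\tilde N^+(0)-\tilde N^+(-u)=N^-(0)-N^-(-u)$, which proves the claim.

It follows that
$$\mathbb E|D(t)-D(0)-k|\le\mathbb E|N(t)-N(0)-k|\quad\text{for every integer }k.$$
Both counts lie in $\{0,\dots,t\}$, so the cases $k=0$ and $k=t$ show that their means agree. On this set, every convex function is an affine function plus a nonnegative combination of the functions $|\cdot-k|$. This proves the inequality. The choice $\varphi(x)=(1-x)^+$ gives $\Pr(A>t)\le\Pr(I>t)$. ∎

## Appendix C: Proof of Theorem 3

### A. Proof of Theorem 3(i)

The upper bound in (4) follows from Theorem 2.

For the lower bound, let $J=\min\{l\ge1:g_l>\tau_l-t\}$. Suppose that $g_J>\tau_J$ and that nothing arrives in slots $1,\dots,t$. Then (9) gives $Q(0)=Q(t)=J-1$, so these slots contain no actuation.

Given $J=l$ and $g_1,\dots,g_{l-1}$, the variable $g_l-\max\{g_{l-1},\tau_l-t\}$ is geometric. If it exceeds $t$, then $g_l>\tau_l$. Hence $\Pr(g_J>\tau_J)\ge\bar\lambda^t$. The absence of arrivals is independent of this event and has probability $\bar\lambda^t$. This proves (4).

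For strictness, let $X_j=a_j-a_{j-1}$ and $W_j=d_j-a_j\in\{0,\dots,\tau_1\}$. By (8), $W_j$ is a fixed function of $X_{j+1},X_{j+2},\dots$. We may therefore take $T=X_1+W_1-W_0$ with independent geometric $X_j$, and then $W_1$ is independent of $X_1$.

If $X_1>\tau_1$, then $W_0=\tau_1$. For $t\ge2\tau_1$, each of the events $\{T>t\}$ and $\{X_1>t+\tau_1-W_1\}$ implies $X_1>\tau_1$, so the two events coincide. For such $t$,
$$\Pr(A>t)=\lambda\sum_{u\ge t}\Pr(T>u)=\bar\lambda^t\,\mathbb E\big[\bar\lambda^{\tau_1-W_1}\big].$$
This is less than $\bar\lambda^t$ unless $W_1=\tau_1$ almost surely. Together with (4), it gives $\bar A<\bar I$ unless the controller is a pure delay. ∎

### B. Proof of Theorem 3(ii)

Here $\tau_l=(L-cl)^+$. Fix $t$, condition on there being $k$ arrivals in slots $1,\dots,t$, and let $M(u)=N(0)-N(-u)$.

By (9), $Q(0)\le L/(1+c)$, and $\Pr(Q(0)=0)\to0$ as $L\to\infty$. We may therefore restrict $Q(0)$ to the set $\mathcal L=\{l\ge1:L-cl\ge\sqrt L\}$.

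We always have $Q(t)\le Q(0)+k$, with equality exactly when slots $1,\dots,t$ contain no actuation. Hence $Q(0)=l$ and no actuation occurs if and only if $Q(0)\le l$ and $Q(t)\ge l+k$. For $l\in\mathcal L$ and large $L$, (9) expresses this event as
$$E_l=\{M(L-cl-c)\le l\le M(L-cl-ck-t)\}.$$

The walk $u+cM(u)$ has independent steps equal to $1$ or $1+c$, with mean $1+c\lambda$. For fixed integers $r$ and $i$, the events $\{M(L-cl-r)=l-i\}$, as $l$ varies, partition the event that this walk visits $L-r-ci$. The terms with $l\notin\mathcal L$ have vanishing total probability. By the renewal theorem,
$$\sum_{l\in\mathcal L}\Pr\big(M(L-cl-r)=l-i\big)\to\frac1{1+c\lambda}.$$

There are two cases.

- If $t+c(k-1)\ge0$, then $E_l$ says that $M(L-cl-ck-t)=l$ and that $t+c(k-1)$ further slots contain no arrival. So $(1+c\lambda)\sum_l\Pr(E_l)\to\bar\lambda^{t+c(k-1)}$.
- Otherwise, $k=0$ and $t<c$. Then $\Pr(E_l)=\sum_{i\ge0}\Pr(M(L-cl-c)=l-i)\Pr(B\ge i)$, where $B$ is binomial with parameters $c-t$ and $\lambda$. So $(1+c\lambda)\sum_l\Pr(E_l)\to1+\lambda(c-t)$.

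Averaging over the binomial law of $k$ yields
$$(1+c\lambda)\lim_{L\to\infty}\Pr(A>t)=\bar\lambda^{-c}\big(\bar\lambda^2+\lambda\bar\lambda^{c+1}\big)^t+\mathbf 1\{t<c\}\Big[\bar\lambda^t\big(1+\lambda(c-t)\big)-\bar\lambda^{2t-c}\Big].\tag{10}$$
By (4) and dominated convergence, we may sum over $t\ge0$. Since $\sum_{t<c}\bar\lambda^t(1+\lambda(c-t))=c+1-\bar\lambda^c$, we obtain
$$(1+c\lambda)\bar A_c=\frac{\bar\lambda^{-c}}{1-\bar\lambda^2-\lambda\bar\lambda^{c+1}}+c+1-\bar\lambda^c-\frac{\bar\lambda^{-c}-\bar\lambda^{c}}{1-\bar\lambda^2}.$$
Using $1-\bar\lambda^2=\lambda(1+\bar\lambda)$, this simplifies to (5). ∎

## Appendix D: Proof of Theorem 4

We treat short and long queues separately. A short queue runs dry too often. In a long queue, the jump of $h$ after an actuation hides the time since that actuation. The difficulty is that these jumps are interarrival times which have already influenced the controller through $l$. We remove this dependence by a union bound over the queue length.

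### A. A Penalty for Irregular Gaps

This subsection applies to every $\lambda$ and to every causal controller in a stationary regime. Let $s=\lfloor m/2\rfloor$ and
$$f(n)=\mathbf 1\{A(n)>2m\}+m\,\mathbf 1\{\alpha(n)=1,\ A(n-1)\le s\}.$$
A gap of length $T$ contributes $(T-2m)^++m\mathbf 1\{T\le s\}$ to the sum of $f$. We have $\psi(T)\ge m(T-2m)$ for $T>2m$, and $\psi(T)\ge m^2/4$ for $T\le s$. So the contribution is at most $4\psi(T)/m$, and (1) gives
$$\bar A-A_{\min}\ge\frac m8\,\mathbb Ef(0).\tag{11}$$

**Lemma 1.** If $\Pr(Q(0)\le K)\ge1/2$ for an integer $K\ge0$, then $\mathbb Ef(0)\ge\frac14\bar\lambda^{4m(K+1)}$.

*Proof.* Let $t=4m(K+1)$. With probability at least $\bar\lambda^t/2$, we have $Q(0)\le K$ and no arrival in slots $1,\dots,t$. These slots then contain at most $K$ actuations, so at most $2m(K+1)=t/2$ of them have $A\le2m$. On this event, the average of $f$ over the $t$ slots is at least $1/2$. The claim follows by stationarity. ∎

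From now on, $\lambda\le1/2$. Then $m\ge2$, $s\ge m/3$, $m\ge1/(2\lambda)$, and
$$\bar\lambda^{2s}\ge\bar\lambda^m\ge\bar\lambda^{1/\lambda}\ge1/4.$$

### B. The Free Chain

Extend $p(h,l)$ arbitrarily to $\mathbb Z^2$, and define the *free chain* as follows. In slot $n$, the state $(h,l)$ becomes $(h+1,l+\Lambda(n))$. An actuation then occurs with probability $p$ evaluated at the new state. After the $i$-th actuation, the vector $(Z_i,1)$ is subtracted from the state. The $Z_i$ are geometric with mean $1/\lambda$, and are independent of each other, of the arrivals, and of the coins.

Call the gap after an actuation *bad* if its length is at most $s$ or more than $3m$. Gaps that never start or never end also count as bad.

**Lemma 2.** Given the history of the free chain up to its $i$-th actuation, excluding $Z_i$, the next gap is bad with probability at least $\theta=4^{-10}$.

*Proof.* Let $(h,l)$ be the state at that actuation, let $Z=Z_i$, and let $N_t$ be the number of arrivals in the next $t$ slots. Until the gap $T$ ends, the state at the $t$-th decision is $(h-Z+t,\ l-1+N_t)$.

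The event $E=\{Z>s,\ N_s=0\}$ has probability $\bar\lambda^{2s}\ge1/4$. Given $E$, the variable $Z'=Z-s$, the counts $N'_t=N_{s+t}$, and the coins shifted by $s$ slots have the same joint law as the original variables. Let $T'$ be the gap that they generate. We have
$$(h-Z+s+t,\ l-1+N_{s+t})=(h-Z'+t,\ l-1+N'_t).$$
So, on $E$, either $T\le s$ or $T=s+T'$. For all $t\ge0$, this gives
$$\Pr(T>t+s)\ge\tfrac14\Pr(T>t)-\Pr(T\le s).$$
Iterating nine times from $\Pr(T>0)=1$ yields
$$\Pr(T>9s)+\tfrac43\Pr(T\le s)\ge4^{-9}.$$
Since $9s\ge3m$, the lemma follows. ∎

Start the free chain from $(h,l)$ at the end of slot $0$. Let $F(h,l)$ be the event that fewer than $\theta(l-1)/2$ of the gaps after its first $l-1$ actuations are bad. By Lemma 2, the number of these bad gaps stochastically dominates a binomial variable with parameters $l-1$ and $\theta$. The Chernoff bound gives
$$\Pr(F(h,l))\le e^{-\theta(l-1)/8}.\tag{12}$$

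### C. Transfer to the Queue

Let $Y_i=g_i-g_{i-1}$. For each $l\ge2$ and each $h$, realize $F(h,l)$ using the actual arrivals and coins after slot $0$, together with $Z_i=Y_{l+1-i}$ for $1\le i\le l-1$. We do not condition on $Q(0)$, so these variables have the law required for (12).

The event $F(h,l)$ does not involve $Y_1$, and $Y_1$ takes any given value with probability at most $\lambda$. Since $g_l=Y_1+\dots+Y_l$,
$$\Pr\big(F(h,l),\ g_l=h\big)\le\lambda e^{-\theta(l-1)/8}.$$
We sum this over $h\le l^3/\lambda$, and bound $\Pr(g_l>l^3/\lambda)$ by Markov's inequality. The result is
$$\Pr\big(F(g_l,l)\big)\le l^3e^{-\theta(l-1)/8}+l^{-2}.$$
Choose an absolute constant $K\ge2$ such that these bounds sum to at most $1/4$ over $l>K$.

If $\Pr(Q(0)\le K)\ge1/2$, then Lemma 1 gives $\mathbb Ef(0)\ge4^{-4K-5}$.

Otherwise, with probability at least $1/4$, we have $Q(0)=l$ for some $l>K$ and $F(g_l,l)$ does not occur. When $Q(0)=l$, the head age is $g_l$, and the $i$-th actuation lowers it by $Y_{l+1-i}$ for $i<l$. So the queue coincides with the free chain started from $(g_l,l)$ up to its $l$-th actuation. Let $t$ be the slot of that actuation, which is finite by stability.

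On this event, each bad gap contributes at least $m$ to $\Phi=\sum_{n=1}^tf(n)$. Since $l\ge3$,
$$\Phi\ge m\theta(l-1)/2\ge m\theta(l+1)/4.$$
At most $2m(l+1)$ of the slots $1,\dots,t$ have $A\le2m$, and each of the others contributes to $\Phi$. Therefore
$$t\le2m(l+1)+\Phi\le(8/\theta+1)\Phi,$$
so $\Phi/t>\theta/9$. The maximal ergodic inequality for the nonnegative stationary sequence $f$ gives
$$\frac14\le\Pr\Big(\sup_{t\ge1}\frac1t\sum_{n=1}^tf(n)>\frac\theta9\Big)\le\frac9\theta\,\mathbb Ef(0).$$

In both cases, (11) and $m\ge1/(2\lambda)$ prove the first inequality of the theorem, with $\kappa=\frac1{16}\min\{4^{-4K-5},\theta/36\}$. The second follows from $A_{\min}\le1/\lambda$. ∎

## Appendix E: Proof of Theorem 5

### A. Proof of Theorem 5(i) and (ii)

Let $a_j$ be the arrival slots, and define
$$S_j(n)=\sum_{i\ge j}\big((n-a_i+1)^+\big)^\beta,\qquad d_j=\min\{n:S_j(n)\ge R^{\beta+1}\}.$$
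Since $a_{i+1}\ge a_i+1$, we have $S_{j+1}(n+1)\le S_j(n)$, and so $d_{j+1}>d_j$. Hence packet $j$ is actuated in slot $d_j$.

In particular, $Q(0)\ge l$ if and only if $g_1^\beta+\dots+g_l^\beta<R^{\beta+1}$. As $g_i\ge i$, this sum is at least $l^{\beta+1}/(\beta+1)$. Thus $Q\le(\beta+1)^{1/(\beta+1)}R\le2R$, and (7) gives the bound on $\overline{AI}$.

The waiting time $d_j-a_j$ is a fixed function of the later interarrival times. We may therefore take $a_0=1$, let $\Lambda(2),\Lambda(3),\dots$ be independent Bernoulli variables, and set $T=d_1-d_0$. Since $S_0(u)\le u^{\beta+1}$, we have $d_0\ge R$. Below, $C$ denotes constants that depend only on $\lambda$ and $\beta$. It suffices to consider large $R$.

For integers $u\ge1$ and $1\le k\le m+1$, put
$$\Delta_k(u)=S_1(u+k)-S_0(u)=-u^\beta+\sum_{a=2}^{u+k}w_a\Lambda(a),$$
where $w_a=(u+k-a+1)^\beta-((u-a+1)^+)^\beta\ge0$. The weights sum to $\sum_{i=u}^{u+k-1}i^\beta$, and each is at most $Cu^{\beta-\gamma}$. Hence
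$$\mathbb E\Delta_k(u)=(\lambda k-1)u^\beta+O(u^{\beta-1}),\qquad\sum_aw_a^2\le Cu^{2\beta-\gamma}.\tag{13}$$
By the definition of $d_0$ and $d_1$,
$$\Delta_k(d_0)\ge0\ \Rightarrow\ T\le k,\qquad \Delta_k(d_0-1)\le0\ \Rightarrow\ T\ge k.$$

Let $m'=\lceil1/\lambda\rceil-1$, so that $\lambda m'<1<\lambda(m+1)$. Let $\mathcal G$ be the event that $\Delta_{m'}(u)\le0\le\Delta_{m+1}(u)$ for all $u\ge R-1$. On $\mathcal G$, we have $m'\le T\le m+1$. Hoeffding's inequality, (13), and a union bound over $u$ give $\Pr(\mathcal G^c)\le Ce^{-R^\gamma/C}$.

No packet waits more than $R^{1+1/\beta}$ slots, so $T\le a_1-a_0+R^{1+1/\beta}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\psi(T)\mathbf 1_{\mathcal G^c}\big]\le Ce^{-R^\gamma/C}.\tag{14}$$

If $1/\lambda$ is not an integer, then $m'=m$ and $\psi(T)=0$ on $\mathcal G$. So (1) and (14) prove (ii), and also (i) for such $\lambda$.

Now let $1/\lambda=m$. On $\mathcal G$, we have $\psi(T)=2\cdot\mathbf 1\{T=m-1\}$. It remains to find arbitrarily large levels $R$ for which $\Pr(T=m-1)$ is small. If $T=m-1$, then $u=d_0-1$ satisfies
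$$S_0(u)<R^{\beta+1}\le S_1(u+m).$$
For each $u$, this confines $R^{\beta+1}$ to an interval of length $\Delta_m(u)^+$.

Choose $R^{\beta+1}$ uniformly from $[\rho^{\beta+1},2\rho^{\beta+1}]$, independently of the arrivals. Let $U=\lceil b\rho\rceil$, where the constant $b$ satisfies $\lambda b^{\beta+1}/(\beta+1)>2$. By Chebyshev's inequality, $S_0(U)/\rho^{\beta+1}\to\lambda b^{\beta+1}/(\beta+1)$ in probability as $\rho\to\infty$. Hence $\Pr(d_0>U)\to0$.

By (13) with $\lambda m=1$, we have $\mathbb E\Delta_m(u)^+\le Cu^{\beta-\gamma/2}$. Averaged over the level,
$$\Pr(T=m-1)\le\Pr(d_0>U)+\rho^{-\beta-1}\sum_{u=1}^U\mathbb E\Delta_m(u)^+\le o(1)+C\rho^{-\gamma/2}.$$
Some deterministic $R\ge\rho$ does at least as well as this average. Letting $\rho\to\infty$ and using (1) and (14) completes the proof of (i). ∎

### B. Proof of Theorem 5(iii)

We may assume that $\overline{AI}$ is finite. Under FCFS, $AI(0)=g_{Q(0)+1}>Q(0)$. By Markov's inequality, $\Pr(Q(0)\le K)\ge1/2$ for $K=\lfloor2\overline{AI}\rfloor$. Lemma 1 and (11) use only stationarity and the independence of future arrivals from $Q(0)$, so they apply to every causal controller. Together, they give the stated bound. ∎
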